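\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,algorithm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\numberwithin{algorithm}{section}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\RS}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nA}[1]{\|#1\|_{\mathcal{A}}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{On the optimal Jacobian schedule for multi-step modified Newton methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-step modified Newton method uses each residual twice, and the Newton--Shamanskii method uses each Jacobian several times. We ask how the evaluations should be arranged when every kind of reuse is allowed. We consider deterministic methods with unlimited memory at regular zeros of general smooth systems, and we count evaluations only. If a Jacobian costs $\theta\ge5$ residuals, we determine the optimal efficiency up to a term that is exponentially small in the dimension. The resulting value is attained by a variant of the two-step modified Newton method that refreshes the Jacobian after $\lfloor\omega\rfloor,\lfloor2\omega\rfloor,\lfloor3\omega\rfloor,\ldots$ residuals. The optimal ratio $\omega=\omega(\theta)$ is a devil's staircase: it is continuous, and it takes each rational value $\omega\ge4$ on an interval. For uncountably many $\theta$ it is irrational, and then every periodic pattern of evaluations is strictly suboptimal in all sufficiently large dimensions. We also show that the maximal order with $m\ge2$ residuals and one Jacobian in each iteration tends to $(m+2+\sqrt{m^2+4m-4})/2$ as the dimension grows.

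\textbf{Keywords:} Two-step modified Newton method, Newton--Shamanskii method, maximal order, efficiency, Sturmian sequences
\end{abstract}

\section{Introduction}

The subject of this paper is the iterative solution of a nonlinear system
\begin{equation}\label{eq:system}
\vv f(\vv x)=\vv 0,\qquad \vv f:\RS^N\to\RS^N,
\end{equation}
near a zero $\vv x^*$ at which the Jacobian is nonsingular. Liang and Ling \cite{LL} recently treated a system of this form that yields the minimal nonnegative solution of a nonsymmetric algebraic Riccati equation from transport theory. They applied the two-step modified Newton method
\begin{equation}\label{eq:TSMNM}
\left\{\begin{aligned}
\vv y_k&=\vv x_k-\vv f'(\vv z_{k-1})^{-1}\vv f(\vv x_k),\qquad \vv z_k=(\vv x_k+\vv y_k)/2,\\
\vv x_{k+1}&=\vv x_k-\vv f'(\vv z_k)^{-1}\vv f(\vv x_k).
\end{aligned}\right.
\end{equation}
This iteration goes back to King \cite{King} and Werner \cite{Werner}; see also \cite{MW,Potra}. It reaches the order $1+\sqrt2$ with one residual and one Jacobian per step, because each residual is used first with the old Jacobian and then with the new one. Among its competitors in \cite{LL} is the Newton--Shamanskii method \cite{Sham,LinBao}, which uses each Jacobian for $m$ residuals and has order $m+1$.

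The two methods save work in different ways, and this suggests a question. Suppose that a Jacobian costs as much as $\theta$ residuals and that all computed values may be reused in any way. \emph{When, and at which point, should the Jacobian be refreshed?}

Within the Newton--Shamanskii family the answer is classical: one chooses the constant $m$ that maximizes $\log(m+1)/(m+\theta)$; see Brent \cite{Brent}. Less is known about optimality among all methods. Brent, Winograd and Wolfe \cite{BWW} treated scalar methods with memory, and Wo\'zniakowski \cite{Woz} treated stationary one-point methods for operator equations. The conjecture of Kung and Traub \cite{KT} was recently proved by Colbrook \cite{Colbrook}, and a counterpart for systems that distinguishes residuals from Jacobians was proved by Castro Mar\'in \cite{Castro}. These two conjectures concern methods without memory, and their bounds grow exponentially with the number of residuals. They do not identify the best schedule for a large system.

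We answer the question for deterministic methods with unlimited memory, in the worst case over smooth systems of large dimension. Only evaluations are charged. The point to choose is the predictor $\vv y_k$ instead of the midpoint in \eqref{eq:TSMNM}, with chord steps inserted before it (Algorithm \ref{alg}). If $m_k\ge2$ residuals are used between consecutive Jacobians, the number of correct digits grows at least like the solution of
\[
D_k=(m_k+2)D_{k-1}-2D_{k-2}.
\]
For periodic $\{m_k\}$, no method with the same pattern has a higher order, apart from a term exponentially small in $N$ (Theorem \ref{th:pattern}).

The last term of the recurrence couples consecutive iterations. As a result, it can pay to vary $m_k$. For instance, alternating between $4$ and $5$ gives the order $37.894\ldots$ per two iterations, whereas the product of the two constant orders is $37.835\ldots$. We prove that the best schedule with mean $\omega$ is $m_k=\lfloor k\omega\rfloor-\lfloor(k-1)\omega\rfloor$. Our main result, Theorem \ref{th:main}, states that for $\theta\ge5$ one of these schedules is optimal among all methods, however they interleave their evaluations, again up to a term exponentially small in $N$. The optimal mean $\omega(\theta)$ is continuous and takes every value in $[4,\infty)$. When it is irrational, every periodic pattern, and hence every iteration with a fixed cycle of evaluations, is strictly suboptimal for large $N$.

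Several ideas in the proofs come from elsewhere. The lower bound is an adversary argument in the tradition of \cite{BWW}, with the orthogonal directions of Nemirovski and Yudin \cite{NY}. The optimality of evenly spread sequences follows the uncrossing arguments of Aubry and Le Daeron \cite{ALD} and Hajek \cite{Hajek}; closely related extremal problems for continuants are solved in \cite{Ram,DEZ}. Staircases of the same kind occur for joint spectral radii \cite{BM,MS}, and our computation of the corners resembles that of McShane and Rivin \cite{MR}. What we add is the reduction of the problem for arbitrary root-finding methods to such an extremal problem, with matching bounds.

Section \ref{sec:pre} fixes the model and collects some tools. The algorithm is given in Section \ref{sec:alg}. Section \ref{sec:analysis} contains its convergence theorem, the analysis of schedules and the lower bounds. Section \ref{sec:num} evaluates the formulas in a few cases, and Section \ref{sec:concl} lists what remains open.

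\section{Preliminaries}\label{sec:pre}

Vectors are written in bold, and $\|\cdot\|$ is the maximum norm. For a scalar or vector entire function $g(\vv x)=\sum_\nu g_\nu\vv x^\nu$ with real coefficients we put $\nA g=\sum_\nu\|g_\nu\|$. This norm is submultiplicative. Let $Q=[-\frac12,\frac12]^N$. Since $k2^{1-k}\le1$ and $k(k-1)2^{2-k}\le3$, we have for $\vv x,\vv y\in Q$
\begin{equation}\label{eq:lip}
\|g(\vv x)\|\le\nA g,\quad \|g(\vv x)-g(\vv y)\|\le\nA g\|\vv x-\vv y\|,\quad
\|g'(\vv x)-g'(\vv y)\|\le3\nA g\|\vv x-\vv y\|.
\end{equation}
For $0<\delta\le1/4$, let $\cF_\delta$ be the set of entire maps $\vv f:\RS^N\to\RS^N$ with $\nA{\vv f-\mathrm{id}}\le\delta$. By the contraction principle, each $\vv f\in\cF_\delta$ has a unique zero $\vv x^*$ in $Q$. Moreover, $\|\vv x^*\|\le\delta$ and $\|\vv f'(\vv x^*)^{-1}\|\le4/3$. Thus these systems are almost linear, and $\vv 0$ is a good initial guess.

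A \emph{query} asks for the residual $\vv f(\vv p)$, at cost $1$, or for the Jacobian $\vv f'(\vv p)$, at cost $\theta\ge1$. The point $\vv p\in\RS^N$ is arbitrary. A \emph{method} is any deterministic rule that produces, from the answers to the first $i$ queries, an estimate $\hat{\vv x}_i$ and the type and point of the next query. Let $C_i$ be the cost of the first $i$ queries. A method has \emph{efficiency} at least $E$ if there is a $\delta$ such that
\begin{equation}\label{eq:eff}
\liminf_{i\to\infty}\frac1{C_i}\log\log\frac1{\|\hat{\vv x}_i-\vv x^*\|}\ge E\qquad\text{for all }\vv f\in\cF_\delta .
\end{equation}
The double logarithm is read as $+\infty$ for a zero error and as $-\infty$ for an error of at least $1$. We denote by $E_N(\theta)$ the supremum of the efficiencies of all methods on $\RS^N$. If the types of the queries are eventually periodic and a period costs $C$, then the efficiency $E$ corresponds to the R-order $\exp(EC)$ per period.

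A \emph{word} is a finite sequence $w=(m_1,\ldots,m_k)$ of integers $m_i\ge2$. Concatenation is written as a product. Let $J(w)$ be the symmetric tridiagonal matrix with diagonal entries $m_i+2$ and off-diagonal entries $-\sqrt2$, and let $D(w)=\det J(w)$. The numbers $D_k=D(m_1,\ldots,m_k)$ satisfy
\begin{equation}\label{eq:D}
D_k=(m_k+2)D_{k-1}-2D_{k-2},\qquad D_0=1,\quad D_{-1}=0 .
\end{equation}
We also put
\[
R_m=\begin{bmatrix}2&2m-2\\1&m\end{bmatrix},\qquad R(w)=R_{m_k}\cdots R_{m_1}.
\]
For a nonempty word, $R(w)$ is a positive matrix with determinant $2^k$, and $\rho(w)$ denotes its Perron root.

\begin{lemma}\label{lem:D}
The following statements hold, and \textup{(i)} and \textup{(ii)} also hold for real letters $m_i\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $3\le D_k/D_{k-1}\le m_k+2$. The analogous bounds hold for deletion of the first letter.
\item $\frac79D(w)D(w')\le D(ww')\le D(w)D(w')$.
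\item $R(w)(2,1)^\top=(2D_k-2D_{k-1},D_k)^\top$.
\item For nonempty $w$, $\rho(w)=\lim_jD(w^j)^{1/j}$ and $\frac79D(w)\le\rho(w)\le D(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statements (i) and (iii) follow from \eqref{eq:D} by induction, and $D$ is invariant under reversal. For nonempty words, expansion of the determinant gives $D(ww')=D(w)D(w')-2D(u)D(u')$, where $u$ is $w$ without its last letter and $u'$ is $w'$ without its first. So (i) implies (ii). Statement (iv) follows from (ii), (iii) and Perron's theorem.
\end{proof}

For real $\omega\ge2$ we define the \emph{balanced schedule}
\begin{equation}\label{eq:balanced}
m_k=\lfloor k\omega\rfloor-\lfloor(k-1)\omega\rfloor,\qquad k=1,2,\ldots.
\end{equation}
If $\omega=n/q$ in lowest terms, its first $q$ letters form the Christoffel word $w_\omega$. Two fractions $n'/q'<n''/q''$ are \emph{neighbors} if $n''q'-n'q''=1$, and their \emph{mediant} is $(n'+n'')/(q'+q'')$. The mediant is a neighbor of both. We need the following standard facts; see \cite[Part I]{BLRS}.

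\begin{lemma}[\cite{BLRS}]\label{lem:Chr}
If $2\le\omega'<\omega''$ are neighbors with mediant $\omega$, then $w_\omega=w_{\omega'}w_{\omega''}$. Every rational in $(m,m+1)$, with $m$ an integer, is the mediant of a pair of neighbors. This pair is obtained from the pair $m,m+1$ by repeatedly replacing one member by the mediant.
\end{lemma}

\section{Multi-step modified Newton method}\label{sec:alg}

Algorithm \ref{alg} performs $m_k$ chord steps with the old Jacobian, evaluates the new Jacobian at the resulting point, and repeats the last chord step with it.

\begin{algorithm}[h]
\caption{Multi-step modified Newton method for \eqref{eq:system}}\label{alg}
\textit{Initialization}. Choose $\vv x_0$ and integers $m_k\ge2$. Set $\vv z_0=\vv x_0$ and evaluate $\vv f'(\vv z_0)$.

\textit{Iterative process}. For $k=1,2,\ldots$, do:
\begin{itemize}[leftmargin=4.5em,itemsep=0em,topsep=0.2em]
\item[Step 1.] Set $\vv y_0=\vv x_{k-1}$ and compute $\vv y_{j+1}=\vv y_j-\vv f'(\vv z_{k-1})^{-1}\vv f(\vv y_j)$ for $j=0,\ldots,m_k-1$.
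\item[Step 2.] Set $\vv z_k=\vv y_{m_k}$ and evaluate $\vv f'(\vv z_k)$.
\item[Step 3.] Compute $\vv x_k=\vv y_{m_k-1}-\vv f'(\vv z_k)^{-1}\vv f(\vv y_{m_k-1})$ from the stored residual.
\end{itemize}
\end{algorithm}

Iteration $k$ needs $m_k$ residuals, one Jacobian and one factorization. Replacing Step 3 by $\vv x_k=\vv z_k$ gives the Newton--Shamanskii method. Taking $m_k=1$ and $\vv z_k=(\vv y_0+\vv y_1)/2$ gives \eqref{eq:TSMNM}. As a method in the sense of Section \ref{sec:pre}, the algorithm starts from $\vv x_0=\vv 0$ and reports its latest $\vv x_k$.

\section{Convergence analysis}\label{sec:analysis}

We first bound the error of Algorithm \ref{alg} for an arbitrary schedule and then optimize the schedule. The last two subsections compare the result with all other methods.

\subsection{The local convergence}

\begin{theorem}\label{th:local}
Let $\vv f(\vv x^*)=\vv 0$ with $\vv f'(\vv x^*)$ nonsingular. Assume that $\vv f'$ has Lipschitz constant $L>0$ on the closed ball with center $\vv x^*$ and radius $\|\vv x_0-\vv x^*\|$. Put $K_0=3L\|\vv f'(\vv x^*)^{-1}\|$. If $\varepsilon=K_0\|\vv x_0-\vv x^*\|<1$, then Algorithm \ref{alg} is well defined and
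\[
K_0\|\vv x_k-\vv x^*\|\le\varepsilon^{D(m_1,\ldots,m_k)/2},\qquad k\ge0.
\]
The hypotheses hold for $\vv x_0=\vv 0$ and every $\vv f\in\cF_\delta$.
\end{theorem}

\begin{proof}
Write $e(\vv y)=K_0\|\vv y-\vv x^*\|$. For $\vv y,\vv z$ in the ball, the Banach lemma gives $\|\vv f'(\vv z)^{-1}\|\le\frac32\|\vv f'(\vv x^*)^{-1}\|$. Also
\[
\|\vv f'(\vv z)(\vv y-\vv x^*)-\vv f(\vv y)\|\le L\big(\|\vv z-\vv x^*\|+\tfrac12\|\vv y-\vv x^*\|\big)\|\vv y-\vv x^*\| .
\]
Hence
\begin{equation}\label{eq:chord}
e\big(\vv y-\vv f'(\vv z)^{-1}\vv f(\vv y)\big)\le e(\vv y)\max\{e(\vv y),e(\vv z)\},
\end{equation}
and all iterates stay in the ball.

Suppose that $e(\vv x_{k-1})\le\varepsilon^a$ and $e(\vv z_{k-1})\le\varepsilon^b$ with $a\ge b\ge1$. Then \eqref{eq:chord} gives $e(\vv y_j)\le\varepsilon^{a+jb}$, and so
\[
e(\vv x_k)\le\varepsilon^{2a+2(m_k-1)b},\qquad e(\vv z_k)\le\varepsilon^{a+m_kb}.
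\]
The new exponents are $R_{m_k}(a,b)^\top$, and the first is again at least the second. We start from $(1,1)\ge\frac12(2,1)$, so Lemma \ref{lem:D}(iii) gives the error bound. For $\vv f\in\cF_\delta$ the ball lies in $Q$, we can take $L=3\delta$ by \eqref{eq:lip}, and $\varepsilon\le12\delta^2<1$.
\end{proof}

\subsection{The best schedules}

For rational $\omega=n/q\ge2$ in lowest terms, define
\begin{equation}\label{eq:beta}
\beta(\omega)=\frac1q\log\rho(w_\omega).
\end{equation}

\begin{theorem}\label{th:balanced}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every word $w$ with length $k\ge1$ and letter sum $n$ satisfies $\log\rho(w)\le k\beta(n/k)$.
\item The function $\beta$ extends to a nondecreasing concave function on $[2,\infty)$ with Lipschitz constant $1$, and $\beta(\omega)\le\log(\omega+2)$.
\item For real $\omega\ge2$, the schedule \eqref{eq:balanced} satisfies $\log D(m_1,\ldots,m_k)\ge k\beta(\omega)-3$.
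\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first allow real letters. Write $m_i=t_i-t_{i-1}\ge2$ for $1\le i\le l$, and let
\[
H(t_0,\ldots,t_l)=\log D(m_1,\ldots,m_l),\qquad G=J(m_1,\ldots,m_l)^{-1}.
\]
Then $\partial^2H/\partial m_i\partial m_j=-G_{ij}^2$. By Cramer's rule, $G_{ij}^2=U_iV_j$ for $i\le j$, where
\[
U_i=2^{-i}D(m_1,\ldots,m_{i-1})^2,\qquad V_j=2^{j}\frac{D(m_{j+1},\ldots,m_l)^2}{D(m_1,\ldots,m_l)^2}.
\]
Put $U_0=V_{l+1}=0$. Lemma \ref{lem:D}(i) gives $U_i\le\frac29U_{i+1}$ and $V_{j+1}\le\frac29V_j$. Therefore, for $0\le i<j\le l$,
\begin{equation}\label{eq:super}
\frac{\partial^2H}{\partial t_i\partial t_j}=(U_{i+1}-U_i)(V_j-V_{j+1})\ge\frac12G_{i+1,j}^2\ge\frac12\prod_{h=i+1}^{j}(m_h+2)^{-2}.
\end{equation}
The last step uses Lemma \ref{lem:D}(ii).

Consider the integer sequences $(t_i)_{i\in\mathbb Z}$ with $t_{i+k}=t_i+n$ and $t_i-t_{i-1}\ge2$. This set is closed under the pointwise minimum $\wedge$ and maximum $\vee$. Let $\Lambda(t)$ be the value of $\log\rho$ on one period of the increments of $t$. By Lemma \ref{lem:D}(iv), $\Lambda(t)=\lim_jH(t_0,\ldots,t_{jk})/j$.

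Suppose that $t$ and $t'$ are not comparable pointwise. The sequences
\[
t\wedge t'+s(t-t')^++s'(t'-t)^+,\qquad 0\le s,s'\le1,
\]
are convex combinations of $t\wedge t'$, $t$, $t'$ and $t\vee t'$. Their increments therefore lie in $[2,n]$. We integrate $\partial_s\partial_{s'}H$ over the unit square. By \eqref{eq:super}, all terms are nonnegative, and each period contributes at least $\frac12(n+2)^{-2k}$. Thus
\[
\Lambda(t\wedge t')+\Lambda(t\vee t')>\Lambda(t)+\Lambda(t').
\]
It follows that any two maximizers of $\Lambda$ are comparable.

Let $t$ be a maximizer and let $\omega=n/k$. For all integers $j$ and $h$, the sequence $(t_{i+j}-h)_i$ is also a maximizer. Hence, for fixed $j$, the integers $t_{i+j}-t_i$ take at most two values, which are consecutive. Their mean is $j\omega$, so $|t_{i+j}-t_i-j\omega|<1$. If $i$ maximizes the periodic sequence $t_i-i\omega$, then $t_{i+j}-t_i=\lfloor j\omega\rfloor$ for all $j$. So the maximum is attained by a power of $w_\omega$, which proves (i).

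(ii) We have $\partial\log D/\partial m_i=G_{ii}\in(0,1]$, because the eigenvalues of $J$ exceed $4-2\sqrt2>1$. Raising one letter by $1$ therefore raises $\log\rho$ by an amount in $[0,1]$. By (i), $k\beta(n/k)$ is the maximum of $\log\rho$ over words of length $k$ and sum $n$. Hence $\beta$ is nondecreasing and $1$-Lipschitz on the rationals, and it extends by continuity.

Lemma \ref{lem:D} gives $\rho(u^jv^j)\ge(7/9)^2\rho(u)^j\rho(v)^j$. Take for $u$ and $v$ powers of two Christoffel words, apply (i), and let $j\to\infty$. This proves concavity. The upper bound follows from $\rho(w)\le\prod(m_i+2)$ and the arithmetic--geometric mean inequality.

(iii) Let $k\ge1$ and $\omega'=\max_{1\le i\le k}\lfloor i\omega\rfloor/i$. Then $\omega-1/k<\omega'\le\omega$, and $\lfloor i\omega'\rfloor=\lfloor i\omega\rfloor$ for $i\le k$. So $u=(m_1,\ldots,m_k)$ is a proper prefix of a power of $w_{\omega'}$. Write this power as $uv$, and let $l$ be the length of $v$. The letter sum of $v$ differs from $l\omega'$ by less than $1$. Hence $\log D(v)\le l\beta(\omega')+2$ by (i), (ii) and Lemma \ref{lem:D}(iv). Since $D(u)D(v)\ge\rho(uv)=\exp((k+l)\beta(\omega'))$, we obtain
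\[
\log D(u)\ge k\beta(\omega')-2\ge k\beta(\omega)-3. \qedhere
\]
\end{proof}

We next compute the one-sided derivatives $\beta'_\pm$ at the rationals.

\begin{theorem}\label{th:corner}
Let $\omega=n/q>2$ be in lowest terms, and let $\rho>\bar\rho$ be the eigenvalues of $R(w_\omega)$. Then
\begin{equation}\label{eq:jump}
\beta'_-(\omega)-\beta'_+(\omega)=-q\log\Big(1-\frac{2^{q-1}}{(\rho-\bar\rho)^2}\Big)>0 .
\end{equation}
In particular, $\beta$ is strictly concave. At an integer $m\ge3$,
\begin{equation}\label{eq:integer}
\beta'_\pm(m)=\pm\log\Big(1\pm\frac1{\sqrt{m^2+4m-4}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\omega'=n'/q'<\omega<\omega''=n''/q''$ be the neighbors with mediant $\omega$ if $q>1$, and let them be $\omega\mp1$ if $q=1$. Let $U,W,V$ be the transposes of $R(w_{\omega'})$, $R(w_\omega)$, $R(w_{\omega''})$. With transposes, concatenation corresponds to multiplication in the same order.

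We use a basis in which $W=\operatorname{diag}(\rho,\bar\rho)$, and we write $u_{ij},v_{ij}$ for the entries of $U,V$ in this basis. Both $u_{11}$ and $v_{11}$ are positive, because $U$, $V$ and the Perron vectors of $W$ are positive.

By Lemma \ref{lem:Chr}, the fraction $\omega_j=(jn+n'')/(jq+q'')$ has the Christoffel word $w_\omega^jw_{\omega''}$. The matrix $W^jV$ has trace $v_{11}\rho^j+O(\bar\rho^j)$ and determinant $O((\rho\bar\rho)^j)$. Thus
\[
(jq+q'')\beta(\omega_j)=j\log\rho+\log v_{11}+o(1),\qquad \omega_j-\omega=\frac1{q(jq+q'')}.
\]
The same argument applies to $UW^j$ on the left of $\omega$. We obtain
\begin{equation}\label{eq:derivs}
\beta'_+(\omega)=q\big(\log v_{11}-q''\beta(\omega)\big),\qquad
\beta'_-(\omega)=-q\big(\log u_{11}-q'\beta(\omega)\big).
\end{equation}

Let $q=1$ and $\omega=m$. The right and left Perron vectors of $R_m$ are $(\rho-m,1)^\top$ and $(1,\rho-2)$, with product $\rho-\bar\rho=\sqrt{m^2+4m-4}$. Since $R_{m\pm1}=R_m\pm(2,1)^\top(0,1)$, we find
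\[
v_{11}=\rho\Big(1+\frac1{\rho-\bar\rho}\Big),\qquad u_{11}=\rho\Big(1-\frac1{\rho-\bar\rho}\Big).
\]
This gives \eqref{eq:integer} and \eqref{eq:jump}.

Let $q>1$. Then $W=UV$ and $q=q'+q''$. We claim that $\det(UV-VU)=-2^{q-1}$. For consecutive integers this holds because
\[
R_mR_{m+1}-R_{m+1}R_m=\begin{bmatrix}-2&2\\-1&2\end{bmatrix}.
\]
Replacing $(U,V)$ by $(U,UV)$ or $(UV,V)$ multiplies the commutator by $U$ on the left or by $V$ on the right. The claim therefore follows from Lemma \ref{lem:Chr} by induction. Taking determinants in $WV-VW=(UV-VU)V$ now gives
\[
(\rho-\bar\rho)^2v_{12}v_{21}=-2^{q-1}\det V .
\]
Also $u_{11}=\rho v_{22}/\det V$, because $U=WV^{-1}$. Hence
\[
u_{11}v_{11}=\rho\Big(1-\frac{2^{q-1}}{(\rho-\bar\rho)^2}\Big),
\]
and \eqref{eq:jump} follows from \eqref{eq:derivs}. A concave function with a corner in every interval is strictly concave.
\end{proof}

By Theorems \ref{th:local} and \ref{th:balanced}(iii), Algorithm \ref{alg} with the schedule \eqref{eq:balanced} has efficiency at least $\beta(\omega)/(\omega+\theta)$. We therefore define
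\begin{equation}\label{eq:E}
E(\theta)=\max_{\omega\ge2}\frac{\beta(\omega)}{\omega+\theta}.
\end{equation}

\begin{corollary}\label{cor:stair}
For $\theta\ge5$, the maximum in \eqref{eq:E} is attained at a unique point $\omega(\theta)$. The function $\omega(\theta)$ is continuous and nondecreasing, and it maps $[5,\infty)$ onto $[4,\infty)$. It takes the value $\omega$ exactly when
\begin{equation}\label{eq:plateau}
\frac{\beta(\omega)}{\beta'_-(\omega)}-\omega\le\theta\le\frac{\beta(\omega)}{\beta'_+(\omega)}-\omega .
\end{equation}
Each rational $\omega\ge4$ is thus taken on an interval of positive length, and $\omega(\theta)$ is irrational for uncountably many $\theta$.
\end{corollary}

\begin{proof}
The maximum exists because $\beta(\omega)\le\log(\omega+2)$. A maximizer is a point where the line $\omega\mapsto E(\theta)(\omega+\theta)$ touches the graph of $\beta$ from above. It is unique by strict concavity, and it is nondecreasing in $\theta$ because the slope $E(\theta)$ decreases.

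A point $\omega>2$ is the maximizer exactly when $\beta'_+(\omega)\le\beta(\omega)/(\omega+\theta)\le\beta'_-(\omega)$. This is \eqref{eq:plateau}, since $\beta'_+>0$. For $\omega=4$ we have $\beta(4)=\log(3+\sqrt7)$, and \eqref{eq:integer} gives the interval $[4.26\ldots,5.99\ldots]$. So $\omega(5)=4$.

For $\omega>4$, concavity gives $\beta(\omega)\ge\beta(4)+\beta'_-(\omega)(\omega-4)$. The left end of \eqref{eq:plateau} is therefore at least $\beta(4)/\beta'_+(4)-4>5$, and the value $\omega$ is attained. A monotone surjection between intervals is continuous. The remaining assertions follow from Theorem \ref{th:corner}.
\end{proof}

\subsection{The lower bound for arbitrary methods}

A scalar polynomial $p$ is \emph{invisible} to a set of queries if $p$ vanishes at its residual points and $\nabla p$ vanishes at its Jacobian points. Adding $p$ times a constant vector to $\vv f$ then changes none of the answers. The \emph{height} of a polynomial $g$ at $\vv r\in Q$ is
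\[
\hgt g=\log\big(\nA g/|g(\vv r)|\big)\ge0 .
\]
It is invariant under scaling, and $\hgt(gh)\le\hgt g+\hgt h$.

We shall maintain an invisible polynomial of height at most $a$ at the current zero, which allows that zero to be moved by about $\ee^{-a}$. We shall also maintain a polynomial of height at most $b$ that vanishes at all Jacobian points. The pair $(a,b)$ will evolve by the five \emph{moves}
\begin{gather*}
S(a,b)=(a+b,b),\qquad T(a,b)=(2a,a),\\
M_1(a,b)=(a+3b,2b),\quad M_2(a,b)=(2a+b,a),\quad M_3(a,b)=(\max\{2a,a+2b\},a+b).
\end{gather*}
They are monotone, positively homogeneous and subadditive. They preserve the cone $a\ge b\ge0$, and on it they decrease neither component.

\begin{lemma}\label{lem:three}
Consider a finite set of queries and one further Jacobian query at $\vv z$. Let $\xi$ vanish at all the old points, let $\eta$ vanish at the old Jacobian points, and let $\xi^+$ vanish at all the old points and at $\vv z$. Assume that these polynomials satisfy $\hgt\xi\le a$, $\hgt\eta\le b\le a$ and $\hgt\xi^+\le a+b$ at some $\vv r\in Q$. Then there are a polynomial $p$, invisible to all the queries, and a polynomial $\eta^+$, vanishing at all the Jacobian points, such that
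\[
(\hgt p,\hgt\eta^+)\le M_j(a,b)+(6,6)\qquad\text{for some }j\in\{1,2,3\}.
\]
\end{lemma}

\begin{proof}
Scale so that $\xi(\vv r)=\eta(\vv r)=1$, and put $s=\xi(\vv z)$ and $t=\eta(\vv z)$.

\emph{Case 1: $|t-1|\ge1/8$.} Take
\[
p=\xi\eta(\eta-t)^2,\qquad \eta^+=\eta(\eta-t).
\]
We have $\hgt(\eta-t)\le\log\big((\ee^b+|t|)/|1-t|\big)\le b+\log17<b+3$. This gives the bound with $j=1$.

\emph{Case 2: $|t-1|<1/8$ and $|s-t|\ge1/8$.} Take
\[
\eta^+=t\xi-s\eta,\qquad p=\xi^+\eta^+.
\]
Since $(|t|+|s|)/|t-s|\le19$, we have $\hgt\eta^+\le a+3$. This gives the bound with $j=2$.

\emph{Case 3: $|t-1|<1/8$ and $|s-t|<1/8$.} Take
\[
p=\xi\Big(\frac{2\eta}{t}-\frac{\eta^2}{t^2}\Big)-\frac{\xi^2}{2s},\qquad \eta^+=\xi^+.
\]
Here $s>3/4$, so
\[
p(\vv r)=1-(1-1/t)^2-\frac1{2s}>0.3,\qquad \nA p\le5\exp(\max\{2a,a+2b\}).
\]
This gives the bound with $j=3$.

In each case $\eta^+$ vanishes at $\vv z$ and at the old Jacobian points. The polynomial $p$ vanishes at the residual points because it is a multiple of $\xi$ or $\xi^+$. At an old Jacobian point, each term of $p$ contains two vanishing factors. In Cases 1 and 2 the same is true at $\vv z$. In Case 3, both partial derivatives of $p$ with respect to $\xi$ and $\eta$ vanish at $(s,t)$, so $\nabla p(\vv z)=\vv 0$ by the chain rule.
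\end{proof}

We split a sequence of queries into \emph{groups}. A residual query followed immediately by a Jacobian query forms a pair, and every other query is a group by itself. We assign $S$ to a single residual, $T$ to a single Jacobian, and any one of $M_1,M_2,M_3$ to a pair. A method satisfies the \emph{growth condition} $(K,E)$ if, in each of its runs and for all these choices, the moves of any consecutive groups of total cost $c$ take $(1,1)$ to a pair with entries at most $K\ee^{Ec}$.

\begin{lemma}\label{lem:adversary}
Let $N\ge4$ and $E>0$, and let a method on $\RS^N$ satisfy the growth condition $(K,E)$. Put $E'=E+36K\ee^{-E(N-4)}$. For every $\delta\in(0,1/4]$ there are $\vv f\in\cF_\delta$ and $L'>0$ such that
\[
\|\hat{\vv x}_i-\vv x^*\|\ge\exp\big(-L'\ee^{E'C_i}\big)\qquad\text{for all }i\ge0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the construction.} Start with $\vv f_0=\mathrm{id}$, $\vv r_0=\vv 0$, $h_0=0$ and $p=\eta=1$. Put $\xi_j=1$ for $j\le0$. Before stage $i\ge1$ we have the following data:
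\begin{itemize}[itemsep=0em,topsep=0.2em]
\item a polynomial map $\vv f_{i-1}\in\cF_\delta$ with zero $\vv r_{i-1}$, which gives the answers to the queries at $\vv p_1,\ldots,\vv p_{i-1}$;
\item a polynomial $p$ invisible to these queries, and a polynomial $\eta$ vanishing at their Jacobian points;
\item for each $j<i$, a polynomial $\xi_j$ vanishing at $\vv p_1,\ldots,\vv p_j$.
\end{itemize}
The answers determine $\hat{\vv x}_{i-1}$ and the next query, at $\vv p_i$. Let $\alpha_i$ be the largest of $h_{i-1}$ and the heights of $p$, $\eta$ and all $\xi_j$, $j<i$, at $\vv r_{i-1}$. Put
\[
\sigma_i=\log(2^{i+4}/\delta)+(\deg p)\log(i+1),\qquad h_i=\alpha_i+\sigma_i,\qquad \tau_i=\ee^{-h_i}.
\]
Choose a Euclidean unit vector $\vv d_i$ orthogonal to the at most $N-1$ vectors $\vv p_j-\vv r_{i-1}$ with $i-N+2\le j\le i$. Choose its sign so that $\vv d_i^\top(\hat{\vv x}_{i-1}-\vv r_{i-1})\le0$. Define
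\[
\vv r_i=\vv r_{i-1}+\tau_i\vv d_i,\qquad
\vv f_i=\vv f_{i-1}-\frac{p}{p(\vv r_i)}\,\vv f_{i-1}(\vv r_i),\qquad
\xi_i(\vv x)=\vv d_i^\top(\vv x-\vv r_{i-1})\,\xi_{i-N+1}(\vv x).
\]
Then $\vv f_i(\vv r_i)=\vv 0$, the earlier answers are unchanged, and $\xi_i$ vanishes at $\vv p_1,\ldots,\vv p_i$. We answer the $i$th query with $\vv f_i$.

Since $\sum\tau_i\le\delta$, all $\vv r_i$ lie in $Q$. By \eqref{eq:lip}, the passage from $\vv r_{i-1}$ to $\vv r_i$ changes the value of each stored polynomial by a relative amount of at most $\ee^{-\sigma_i}$. Its height thus grows by at most $2^{-i}$. Moreover $\|\vv f_{i-1}(\vv r_i)\|\le2\tau_i$, so
\begin{equation}\label{eq:pert}
\nA{\vv f_i-\vv f_{i-1}}\le4\ee^{-\sigma_i}\le\delta2^{-i}(i+1)^{-\deg p}.
\end{equation}
In particular, $\vv f_i\in\cF_\delta$.

It remains to update $p$ and $\eta$. After a residual query, take $p=\xi_i\eta$ and keep $\eta$. After a Jacobian query that does not complete a pair, take $p=\xi_i^2$ and $\eta=\xi_i$. After a Jacobian query that completes a pair, take the polynomials constructed in the proof of Lemma \ref{lem:three} from $\xi=\xi_{i-1}$, $\xi^+=\xi_i$ and $\eta$, with $\vv r=\vv r_i$.

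The last factor in \eqref{eq:pert} makes $\{\vv f_i\}$ converge uniformly on every bounded subset of $\mathbb C^N$. The limit $\vv f$ belongs to $\cF_\delta$, gives all the recorded answers, and has the zero $\vv x^*=\lim\vv r_i$. Since $\tau_{i+1}\le\ee^{-2}\tau_i$, we have $\vv d_i^\top(\vv x^*-\hat{\vv x}_{i-1})\ge\tau_i/2$. Therefore
\begin{equation}\label{eq:err}
\|\hat{\vv x}_{i-1}-\vv x^*\|\ge\frac{\ee^{-h_i}}{2\sqrt N}.
\end{equation}

\emph{Step 2: a recurrence for the heights.} Let $\kappa_i$ be the height of $\xi_i$ at $\vv r_i$, with $\kappa_i=0$ for $i\le0$. Then $\kappa_i\le h_i+\log(2\sqrt N)+\kappa_{i-N+1}+1$. Put
\[
\varepsilon_i=\sigma_i+\log(2\sqrt N)+\kappa_{i-N+1}+10 .
\]
Thus $h_i$ and the heights of all $\xi_j$, $j\le i$, at $\vv r_i$ are at most $\alpha_i+\varepsilon_i$.

Suppose that a group begins at stage $i$ with $\alpha_i\le a$ and $\hgt\eta\le b\le a$. After a single query, these two quantities are bounded by $S(a,b)$ or $T(a,b)$, plus $2\varepsilon_i(1,1)$. For a pair, Lemma \ref{lem:three} applies with $(a+e,b+e)$, where $e=2\varepsilon_i+\varepsilon_{i+1}$. The first component of each $M_j(a+e,b+e)$ is at least $a+b+2e$, so it also bounds $h_{i+1}$ and the heights of the $\xi_j$. We get the bound $M_j(a,b)+(4e+6)(1,1)$.

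Consequently, the value of $\alpha$ after $l$ groups is at most $a_l$, where $(a_0,b_0)=(1,1)$ and
\[
(a_{l+1},b_{l+1})=A_l(a_l,b_l)+e_l(1,1).
\]
Here $A_l$ is a move of group $l+1$, and $e_l$ is $9$ times the sum of $\varepsilon_i$ over the stages of that group. Let $c_l$ be the cost of the first $l$ groups. Subadditivity, monotonicity and the growth condition give
\begin{equation}\label{eq:unroll}
a_l\le K\ee^{Ec_l}\Big(1+\sum_{j<l}e_j\ee^{-Ec_j}\Big).
\end{equation}

\emph{Step 3: solving the recurrence.} We first bound the degrees. Clearly $\deg\xi_i\le i$. Let $b_l^0\le K\ee^{Ec_l}$ be the second component of $A_{l-1}\cdots A_0(1,1)$. This sequence is nondecreasing and doubles under $M_1$. Only Case 1 of Lemma \ref{lem:three} can raise $\deg\eta$ above the larger of its old value and $i$, and that case doubles it. Hence $\deg\eta\le ib_l^0$ and $\deg p\le4ib_l^0$ at the start of each stage $i$ of group $l+1$.

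Put $\Delta=E'-E$. Since $i\le c_l+2$, there is a constant $L_0$ such that the terms of $e_l$ other than the $\kappa$'s add up to at most $L_0\ee^{(E+\Delta/2)c_l}$. Let $L_1=2K(1+2L_0/\Delta)$. We show by induction that $a_l\le L_1\ee^{E'c_l}$.

Let $i$ be a stage of group $j+1$, where $j<l$. The sequence $\alpha_i$ is nondecreasing, and $\kappa_{i-N+1}\le\alpha_{i-N+2}$ when $i\ge N$. The group containing query $i-N+1$ ends at least $N-4$ queries before group $j+1$ begins, and every query costs at least $1$. The induction hypothesis therefore gives
\[
e_j\le L_0\ee^{(E+\Delta/2)c_j}+18L_1\ee^{-E(N-4)}\ee^{E'c_j}.
\]
For $\gamma>0$ we have $\sum_{j<l}\ee^{\gamma c_j}\le\ee^{\gamma c_l}/\gamma$. So \eqref{eq:unroll} yields
\[
a_l\le K\ee^{E'c_l}\Big(1+\frac{2L_0}\Delta+\frac{18L_1\ee^{-E(N-4)}}\Delta\Big)=L_1\ee^{E'c_l}.
\]
Finally, $h_i\le\alpha_{i+1}\le L_1\exp(E'(C_{i-1}+1+\theta))$, and \eqref{eq:err} completes the proof.
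\end{proof}

\subsection{The optimal order and efficiency}

It remains to verify the growth condition. Let $\ell(a,b)=a+2b$. For every word $w$, the functional $\ell\circ R(w)$ is a positive multiple of $a+\gamma(w)b$. For the empty word, $\gamma=2$. The identity
\begin{equation}\label{eq:gamma}
(1,\gamma)R_m=(2+\gamma)\Big(1,\;m-1+\frac\gamma{2+\gamma}\Big)
\end{equation}
shows that $\gamma(w)\ge1$ always, and that $\gamma(w)<2$ only if $w$ begins with the letter $2$.

A block of $m\ge1$ residuals followed by one Jacobian acts by $M_jS^{m-1}$. If $m\ge2$ and $a\ge b$, then $\bar a=a+(m-1)b\ge2b$, and so
\begin{equation}\label{eq:long}
M_3S^{m-1}(a,b)=(2\bar a,\bar a+b)=R_m(a,b),\qquad
M_1S^{m-1}(a,b)\le M_2S^{m-1}(a,b)=(2\bar a+b,\bar a).
\end{equation}

\begin{theorem}\label{th:pattern}
Let $w=(m_1,\ldots,m_k)$ be a nonempty word, so that all $m_i\ge2$. Consider the methods whose queries, after a fixed finite initial sequence of types, repeat the pattern
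\[
m_1\text{ residuals},\ \text{one Jacobian},\ \ldots,\ m_k\text{ residuals},\ \text{one Jacobian}.
\]
There are $c,c'>0$, depending only on the pattern and the initial sequence, such that for $N\ge4$ their R-order per period is at most $\rho(w)\exp(c\,\ee^{-c'N})$. Algorithm \ref{alg} attains the order $\rho(w)$ in every dimension. In particular, the maximal order with $m\ge2$ residuals and one Jacobian per iteration tends to
\[
\rho_m=\frac{m+2+\sqrt{m^2+4m-4}}2\qquad\text{as }N\to\infty .
\]
\end{theorem}

\begin{proof}
Attainment follows from Theorem \ref{th:local} and Lemma \ref{lem:D}(iv).

By \eqref{eq:long}, a functional $a+\gamma b$ with $\gamma\ge1$ is at least as large at $R_m(a,b)$ as at $M_jS^{m-1}(a,b)$. Apply this to consecutive full blocks whose lengths form the word $u$, starting with the last block. It shows that their moves take a pair $v=(a,b)$ with $a\ge b$ to a pair at which $\ell$ is at most $\ell(R(u)v)\le4aD(u)$. For a factor $u$ of $www\cdots$ with $l$ letters, $D(u)=O(\rho(w)^{l/k})$.

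Any sequence of consecutive groups consists of full blocks and a bounded number of other groups. Each of the latter multiplies the largest entry by at most $4$. With $\theta=1$, the growth condition therefore holds for some $K$ and $E=\log\rho(w)/(k+\sum m_i)$. Now apply Lemma \ref{lem:adversary}.
\end{proof}

\begin{remark}
The move $M_2$ has spectral radius $1+\sqrt2$ and corresponds to the midpoint in \eqref{eq:TSMNM}. The move $M_3$ corresponds to the endpoint in Algorithm \ref{alg}. By \eqref{eq:long}, the endpoint gives up $b$ in the exponent of the iterate and gains $b$ in that of the Jacobian. The inequality $\gamma\ge1$ says that this exchange pays as soon as each Jacobian serves at least two residuals.
\end{remark}

We now remove all restrictions on the pattern.

\begin{lemma}\label{lem:growth}
For every $\theta\ge5$ there is a $K$ such that every method satisfies the growth condition $(K,E(\theta))$.
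\end{lemma}

\begin{proof}
Put $\lambda=\ee^{E(\theta)}$ and $\mu=\lambda^\theta$. Corollary \ref{cor:stair} and the choice $\omega=4$ in \eqref{eq:E} give
\[
\lambda\le\ee^{E(5)}=(3+\sqrt7)^{1/9}<\tfrac54,\qquad \lambda\mu\ge(3+\sqrt7)^{2/3}>3,\qquad\text{and hence}\quad\mu>2 .
\]
For a nonnegative pair $v$, define
\[
\Phi(v)=\sup_{w=(m_1,\ldots,m_k)}\frac{\ell(R(w)v)}{\lambda^{m_1+\cdots+m_k}\mu^k},
\]
where the empty word is included. By Lemma \ref{lem:D}, Theorem \ref{th:balanced}(i) and \eqref{eq:E}, we have $D(w)\le\frac97\lambda^{m_1+\cdots+m_k}\mu^k$. So $\Phi$ is finite. It is monotone and positively homogeneous, $\Phi\ge\ell$, and
\begin{equation}\label{eq:Phi}
\Phi(R_mv)\le\lambda^m\mu\,\Phi(v)\qquad(m\ge2).
\end{equation}

At $v=(2,1)$, the supremum can be restricted to words with $\gamma(w)\ge2$. Indeed, let $\gamma=\gamma(w)<2$, and change the first letter of $w$ from $2$ to $3$. By \eqref{eq:gamma}, the numerator is multiplied by $(3+\gamma)/(2+\gamma)>5/4$, whereas the denominator is multiplied by $\lambda<5/4$.

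Let $\mathcal C=\{(a,b):b\le a\le2b\}$, and consider a block of $m\ge0$ residuals followed by one Jacobian. We claim that the image of any $v=(a,b)\in\mathcal C$ under its moves is bounded above by some $v'\in\mathcal C$ with
\begin{equation}\label{eq:block}
\Phi(v')\le\lambda^m\mu\,\Phi(v).
\end{equation}

If $m=0$, take $v'=T(v)=(2a,a)\le2v$ and use $\mu>2$.

If $m=1$, it suffices to show that $\Phi(v')\le3\Phi(v)$. For $M_2$ take $v'=(2a+b)(1,\frac12)$, and for $M_3$ take $v'=(a+2b,a+b)$. In both cases $v'\le3v$. For $M_1$ take $v'=(a+3b)(1,\frac12)$. Then
\[
(a+3b)(1+\gamma/2)\le3(a+\gamma b)\qquad\text{for all }\gamma\ge1,
\]
because this holds at $\gamma=1$ and $(a+3b)/2\le3b$.

If $m\ge2$, we use \eqref{eq:long}. For $M_3$ take $v'=R_mv$ and apply \eqref{eq:Phi}. For $M_1$ and $M_2$ take $v'=(2\bar a+b)(1,\frac12)$. This is a multiple of $(2,1)$, so only $\gamma\ge2$ matters. For such $\gamma$,
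\[
(2\bar a+b)(1+\gamma/2)\le2\bar a+\gamma(\bar a+b).
\]
Hence $\Phi(v')\le\Phi(R_mv)$, and \eqref{eq:block} is proved.

Any sequence of consecutive groups consists of such blocks followed by $j\ge0$ single residuals. Start at $(1,1)\in\mathcal C$, and apply \eqref{eq:block} and the monotonicity of the moves to each block. The final $S^j$ multiplies the largest entry by at most $1+j=O(\lambda^j)$. This proves the lemma.
\end{proof}

\begin{theorem}\label{th:main}
Let a Jacobian cost $\theta\ge5$ residuals, and let $E(\theta)$ be given by \eqref{eq:beta} and \eqref{eq:E}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a constant $c$, depending only on $\theta$, such that
\[
E(\theta)\le E_N(\theta)\le E(\theta)+c\,\ee^{-E(\theta)N}\qquad\text{for all }N\ge4 .
\]
The efficiency $E(\theta)$ is attained in every dimension by Algorithm \ref{alg} with
\[
m_k=\lfloor k\,\omega(\theta)\rfloor-\lfloor(k-1)\,\omega(\theta)\rfloor .
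\]
\item Let $\theta>5$, $y\in[0,\infty]$ and $y\ne\omega(\theta)$. There are $c'>0$ and $N_0$ with the following property. If $N\ge N_0$, and the ratio of residual queries to Jacobian queries tends to $y$ in every run of a method on $\RS^N$, then this method has efficiency at most $E(\theta)-c'$.
\item For the uncountably many $\theta$ with irrational $\omega(\theta)$, each eventually periodic pattern of queries is strictly less efficient than the schedule in \textup{(i)} in all sufficiently large dimensions.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) follows from Theorems \ref{th:local} and \ref{th:balanced}(iii) and Lemmas \ref{lem:adversary} and \ref{lem:growth}.

For (ii), we charge the same queries at another price $\theta'\ge5$. By (i), the efficiency at the price $\theta$ is at most
\[
\frac{y+\theta'}{y+\theta}\big(E(\theta')+o(1)\big)\qquad(N\to\infty),
\]
where the fraction is read as $1$ if $y=\infty$. In that case any $\theta'>\theta$ will do, since $E$ is strictly decreasing.

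Let $y<\infty$ and write $\omega'=\omega(\theta')$. By continuity we can choose $\theta'$ close to $\theta$ such that $(\theta'-\theta)(\omega'-y)<0$. Since $E(\theta)\ge\beta(\omega')/(\omega'+\theta)$, we get
\[
\frac{(y+\theta')E(\theta')}{(y+\theta)E(\theta)}\le\frac{(y+\theta')(\omega'+\theta)}{(y+\theta)(\omega'+\theta')}
=1+\frac{(\theta'-\theta)(\omega'-y)}{(y+\theta)(\omega'+\theta')}<1 .
\]
This proves (ii). An eventually periodic pattern has a rational or infinite ratio $y$, so (iii) follows from (ii) and Corollary \ref{cor:stair}.
\end{proof}

\begin{remark}
Theorem \ref{th:local} applies to the Riccati system of \cite{LL} whenever its Jacobian at the solution is nonsingular. The lower bounds, however, concern methods for general systems, and special structure can circumvent them. For a quadratic map such as the Riccati system,
\[
\vv f(\vv z')=\vv f(\vv z)+\tfrac12\big(\vv f'(\vv z)+\vv f'(\vv z')\big)(\vv z'-\vv z).
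\]
The residual at each new Jacobian point is then available without a query, and the Newton--Shamanskii method reaches the order $m+2$.
\end{remark}

\section{Numerical examples}\label{sec:num}

The numbers in this section are evaluations of the formulas above; we report no timing experiments. Table \ref{tab:order} compares the orders for the values of $m$ tested in \cite{LL}. The gain over the Newton--Shamanskii method requires one additional linear solve per Jacobian and no additional evaluation.

\begin{table}[h]
\centering
\caption{Orders with $m$ residuals and one Jacobian per iteration}\label{tab:order}
\begin{tabular}{lcccc}
\toprule
$m$&2&3&5&10\\
\midrule
Newton--Shamanskii&3&4&6&11\\
Algorithm \ref{alg} (maximal as $N\to\infty$)&3.414&4.562&6.702&11.831\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:stair} lists three steps of the staircase, computed from \eqref{eq:derivs} and \eqref{eq:plateau}. The two short gaps between them contain the steps of all other rationals between $4$ and $5$, together with prices $\theta$ for all the irrationals in that range.

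\begin{table}[h]
\centering
\caption{Three steps of the staircase $\omega(\theta)$}\label{tab:stair}
\begin{tabular}{cccc}
\toprule
$\omega$&Schedule&Order per period&Optimal for $\theta$ in (rounded)\\
\midrule
$4$&$4,4,4,\ldots$&$3+\sqrt7$&$[5,\ 6.00]$\\
$9/2$&$4,5,4,5,\ldots$&$19+\sqrt{357}$&$[6.02,\ 6.19]$\\
$5$&$5,5,5,\ldots$&$(7+\sqrt{41})/2$&$[6.20,\ 8.11]$\\
\bottomrule
\end{tabular}
\end{table}

At $\theta=6.1$, the order $1+\sqrt2$ of \eqref{eq:TSMNM} corresponds to the efficiency $0.12414$, and the best Newton--Shamanskii method gives $0.16142$. Algorithm \ref{alg} gives $0.17138$ with the best constant schedule and $0.17145$ with the optimal one. Almost all of the improvement over the Newton--Shamanskii method thus comes from Step 3. The fine structure of the schedule decides exact optimality, but its practical effect is small.

\section{Conclusions}\label{sec:concl}

For Jacobians that cost at least five residuals, we have determined the best efficiency of deterministic methods at regular zeros, up to a term exponentially small in the dimension. It is reached by combining the two kinds of reuse compared in \cite{LL}: each Jacobian serves several residuals, and the last of them is used again with the next Jacobian. The refreshes should be spread as evenly as possible at the rate given by $\omega(\theta)$, and for uncountably many prices no periodic pattern is optimal in large dimensions.

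The restriction $\theta\ge5$ enters the lower bound only through Lemma \ref{lem:growth}, and we do not claim that it is sharp. Our results do not cover randomized methods or singular zeros, and they do not give the exact value of $E_N(\theta)$ for fixed $N$.

\begin{thebibliography}{99}\small
\bibitem{ALD} S. Aubry and P. Y. Le Daeron, The discrete Frenkel--Kontorova model and its extensions I, \emph{Physica D} 8 (1983), 381--422.
\bibitem{BLRS} J. Berstel, A. Lauve, C. Reutenauer and F. Saliola, \emph{Combinatorics on Words: Christoffel Words and Repetitions in Words}, CRM Monograph Series 27, AMS, 2009.
\bibitem{BM} T. Bousch and J. Mairesse, Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture, \emph{J. Amer. Math. Soc.} 15 (2002), 77--111.
\bibitem{Brent} R. P. Brent, Some efficient algorithms for solving systems of nonlinear equations, \emph{SIAM J. Numer. Anal.} 10 (1973), 327--344.
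\bibitem{BWW} R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, \emph{Numer. Math.} 20 (1973), 327--341.
\bibitem{Castro} R. A. Castro Mar\'in, Proof of the Cordero--Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801, 2026.
\bibitem{Colbrook} M. J. Colbrook, Adversarial Wronskians: a proof of the Kung--Traub conjecture, arXiv:2610.40660, 2026.
\bibitem{DEZ} A. De Luca, M. Edson and L. Q. Zamboni, Extremal values of semi-regular continuants and codings of interval exchange transformations, \emph{Mathematika} 69 (2023).
\bibitem{Hajek} B. Hajek, Extremal splittings of point processes, \emph{Math. Oper. Res.} 10 (1985), 543--556.
\bibitem{King} R. F. King, Tangent methods for nonlinear equations, \emph{Numer. Math.} 18 (1972), 298--304.
\bibitem{KT} H. T. Kung and J. F. Traub, Optimal order of one-point and multipoint iteration, \emph{J. ACM} 21 (1974), 643--651.
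\bibitem{LL} J. Liang and Y. Ling, On the convergence of two-step modified Newton method for nonsymmetric algebraic Riccati equations from transport theory, arXiv:2501.11922, 2025.
\bibitem{LinBao} Y. Lin and L. Bao, Convergence analysis of the Newton--Shamanskii method for a nonsymmetric algebraic Riccati equation, \emph{Numer. Linear Algebra Appl.} 15 (2008), 535--546.
\bibitem{MW} T. J. McDougall and S. J. Wotherspoon, A simple modification of Newton's method to achieve convergence of order $1+\sqrt2$, \emph{Appl. Math. Lett.} 29 (2014), 20--25.
\bibitem{MR} G. McShane and I. Rivin, A norm on homology of surfaces and counting simple geodesics, \emph{Internat. Math. Res. Notices} (1995), 61--69.
\bibitem{MS} I. D. Morris and N. Sidorov, On a devil's staircase associated to the joint spectral radii of a family of pairs of matrices, \emph{J. Eur. Math. Soc.} 15 (2013), 1747--1782.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
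\bibitem{Potra} F. A. Potra, A superquadratic variant of Newton's method, \emph{SIAM J. Numer. Anal.} 55 (2017), 2863--2884.
\bibitem{Ram} G. Ramharter, Extremal values of continuants, \emph{Proc. Amer. Math. Soc.} 89 (1983), 189--201.
\bibitem{Sham} V. E. Shamanskii, A modification of Newton's method, \emph{Ukrainian Math. J.} 19 (1967), 118--122.
\bibitem{Werner} W. Werner, \"Uber ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung, \emph{Numer. Math.} 32 (1979), 333--342.
\bibitem{Woz} H. Wo\'zniakowski, Maximal stationary iterative methods for the solution of operator equations, \emph{SIAM J. Numer. Anal.} 11 (1974), 934--949.
\end{thebibliography}

\end{document}
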